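\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,framed,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\sz}[1]{\langle #1\rangle}
\newcommand{\Fr}{\mathrm{F}}

\title{The Nearest Undirected Graph Laplacian\\ in Nearly Optimal Bit Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sato and Suzuki showed that the graph Laplacian nearest to a given matrix in the Frobenius norm can be computed exactly in nearly linear time when the graph is directed, and they left the undirected case open. We give two exact algorithms for graphs that may contain undirected edges, directed edges, and self-loops. The first is deterministic and uses $\tO(\alpha N)$ bit operations, where $N$ is the total length of the input and the output and $\alpha$ is the arboricity of the undirected edges. It thus runs in nearly linear time on every instance of bounded arboricity. The second is randomized. For any connected graph with $n$ nodes and $m$ edges and any matrix with $\ell$-bit integer entries, it uses $\tO(m(n+\ell))$ bit operations in expectation. We show that this is optimal up to logarithmic factors at every edge density, because the answer can be that long.
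\end{abstract}

\noindent\textbf{Key words.} Bit Complexity, Convex Quadratic Optimization, Graph Laplacian, Output-Sensitive Algorithm, Undirected Graph

\smallskip
\noindent\textbf{AMS subject classifications.} 05C50, 68Q25, 90C20

\section{Introduction}

\subsection{Background}
Consensus and diffusion on a network are described by $\dot x(t)=-Lx(t)$, where $L$ is a graph Laplacian. An estimate $A$ of $L$ obtained from data usually violates the sign and row-sum conditions of a Laplacian. When the edges are known, these conditions are restored by solving
\begin{equation}\label{eq:intro}
\min_{L\in\R^{n\times n}}\ \|A-L\|_\Fr^2\quad
\text{subject to}\quad L\text{ is a Laplacian of the given graph.}
\end{equation}
This projection occurs in system identification and model reduction \cite{SS}, and a version of it for undirected graphs occurs in network regression \cite{ZM}.

For directed graphs, problem \eqref{eq:intro} splits into one problem for each row. Sato and Suzuki \cite{SS} used this to solve it exactly in $O(\sum_i d_i\log d_i)$ arithmetic operations, where $d_i$ is the out-degree of node $i$, with or without self-loops. For undirected graphs the constraint $L=L^\top$ couples the rows, and the last section of \cite{SS} asks for efficient algorithms in this case.

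The coupling also changes the length of the answer. For an integer matrix $A$, the denominators in row $i$ of the nearest directed Laplacian are at most $d_i+1$. For an undirected tree, we will see that $\Omega(n)$ entries can have $\Omega(n)$ bits each. We therefore count bit operations and compare their number with the length of the input and the output.

\subsection{Objective and Related works}
Our objective is to extend the exact, nearly linear time solvability of \eqref{eq:intro} from directed graphs to graphs with undirected edges.

The nearest Laplacian in the entrywise $1$-norm was studied in \cite{Sato}, and an undirected variant with prescribed connected components was treated by semidefinite programming in \cite{RBK}. The row problems of \cite{SS} are continuous quadratic knapsack problems, for which sorting can be replaced by linear-time selection \cite{Brucker}. The undirected problem can be written as a separable convex quadratic flow problem on two copies of the node set. V\'egh \cite{Vegh} solves such problems exactly in $O(m^4\log m)$ arithmetic operations; see \cite{CLM} for a recent extension beyond flows. Much faster flow algorithms are known, but they treat linear costs \cite{Wice} or return approximate solutions for convex costs \cite{CKLPGS}.

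The closest earlier methods compute a precise approximation and then reconstruct the rational solution. This approach was developed for linear systems in \cite{Dixon,Wan} and for linear programs in \cite{GS}, and the refinement step was extended to quadratic programs in \cite{WSG}. The output-sensitive variant in \cite{GS} stops as soon as reconstruction succeeds. However, all entries are refined to a common precision, so the cost is at least the number of entries times the length of the longest one.

We borrow several tools. Unit steps on successively finer grids come from scaling algorithms such as \cite{HS}. A decreasing $1$-norm penalty was used to keep iterates sparse in \cite{XZ}. Selecting coordinates with heaps is discussed in \cite{Nutini}, and charging work to the arboricity goes back to \cite{CN}. Our analysis of random coordinate selection follows \cite{LL,RT}.

\subsection{Contribution}
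We allow any mixture of undirected edges, directed edges, and self-loops. Let $m$ be the number of edges other than self-loops, and let $\alpha\ge1$ be the arboricity of the undirected edges. For a rational matrix $A$ with nearest Laplacian $L^*$, consider the entries of $A$ and $L^*$ on the diagonal and on the edges. Let $N$ be their total length in bits and $h$ their largest length.
\begin{itemize}
\item We compute $L^*$ exactly and deterministically in $\tO(\alpha N)$ bit operations (Theorem~\ref{thm:det}). Directed graphs are a special case with $\alpha=1$. On planar graphs, bounded-degree graphs, and every other class of bounded arboricity, each instance is solved within a polylogarithmic factor of the time needed to read the input and write the answer. No nondegeneracy is assumed. The main new point is that each entry of $L^*$ is charged only for its own length, although these lengths are not known in advance.
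\item For every graph, we compute $L^*$ exactly in $\tO((m+n)h)$ expected bit operations (Theorem~\ref{thm:rand}). For $\ell$-bit integer entries this is $\tO((m+n)(n+\ell))$.
\item We construct connected undirected instances, ranging from trees to graphs with $\Omega(n^2)$ edges, whose entries are integers of $\ell+O(\log n)$ bits and whose answer has at least $m(n+\ell)/9$ bits (Proposition~\ref{prop:lower}). Hence the preceding bound is optimal up to logarithmic factors among algorithms that write the entries of $L^*$ as fractions.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:pre} fixes the notation and the model of computation. Section~\ref{sec:main} reformulates the problem, develops a scaling procedure, and derives both algorithms from it. Section~\ref{sec:end} concludes, and Appendix~\ref{app:worst} proves the lower bound.

\section{Preliminaries}\label{sec:pre}

\subsection{Numbers and Vectors}
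We write $\|\cdot\|$ for the Euclidean norm and $\bm1_e$ for the unit vector of coordinate $e$. The integer obtained by rounding $x$ toward zero is $[x]$, and $[-\infty]:=-\infty$. The \emph{size} of a fraction $x=p/q$ in lowest terms is
\[
\sz{x}:=\lceil\log_2(|p|+1)\rceil+\lceil\log_2(q+1)\rceil .
\]
The size of a sum of any number of fractions is at most a constant times the sum of their sizes. \emph{Time} means the number of bit operations on a random access machine, and $\tO(T)$ means $O(T\log^C(T+2))$ for an absolute constant $C$.

\begin{proposition}[fast arithmetic \cite{Schoenhage,PW}]\label{prop:arith}
Two fractions can be compared, added, multiplied, or divided, with the result in lowest terms, in time $\tO(S)$, where $S$ is their total size. The last continued fraction convergent of $x\in\Q$ with denominator less than $2^b$ can be found in time $\tO(\sz{x}+b)$.
\end{proposition}

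By working along a balanced binary tree, we also obtain the sum and the minimum of a list of total size $S$ in time $\tO(S)$. For an integer $b\ge1$, we call $x\in\Q$ \emph{$b$-short} if $\sz{x}\le b$. Zero is $b$-short, and every other $b$-short number has absolute value greater than $2^{-b}$.

\begin{lemma}\label{lem:snap}
Let $x\in\Q$ and $\tau\in\{2^{-3b},2^{-5b}\}$. At most one $b$-short number lies within distance $\tau$ of $x$. In time $\tO(\sz{x})$ we can find it or decide that there is none.
\end{lemma}
\begin{proof}
Distinct fractions with denominators less than $2^b$ differ by more than $2^{-2b}\ge2\tau$, so at most one of them is within $\tau$ of $x$. If $x$ is $b$-short, we return $x$. Otherwise $b<\sz{x}$. A fraction $p/q$ within $\tau$ of $x$ with $q<2^b$ satisfies $|x-p/q|<1/(2q^2)$ and is a convergent of $x$ by Legendre's theorem. Later convergents are closer to $x$, so $p/q$ must be the convergent in Proposition~\ref{prop:arith}. It suffices to test that one.
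\end{proof}

\subsection{Graphs}\label{sec:graphs}
A \emph{mixed graph} $G$ consists of the node set $V=\{1,\dots,n\}$, a subset of \emph{looped} nodes, and a set $E$ of $m\ge1$ edges between distinct nodes. A directed edge $e=(i,j)$ covers the matrix position $(i,j)$, and we put $\partial e:=\{i\}$. An undirected edge $e=\{i,j\}$ covers $(i,j)$ and $(j,i)$, and we put $\partial e:=\{i,j\}$. No position is covered twice. The covered positions and the diagonal form the \emph{pattern} of $G$. Let $\mu_e:=|\partial e|\in\{1,2\}$, and define $B\in\{0,1\}^{V\times E}$ by $B_{ie}=1$ if and only if $i\in\partial e$.

\begin{definition}[graph Laplacian]
The set $\mathcal L(G)$ consists of the matrices $L\in\R^{n\times n}$ with the following properties.
\begin{itemize}
\item There are weights $w_e\ge0$ such that $L_{ij}=-w_e$ whenever $e$ covers $(i,j)$, and $L$ vanishes outside the pattern.
\item The sum of row $i$ is nonnegative if $i$ is looped, and zero otherwise.
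\end{itemize}
\end{definition}

This is a closed convex cone. If all edges are directed, it is the set of loop-less or loopy Laplacians of \cite{SS}. If all edges are undirected, it is the corresponding set of symmetric Laplacians.

Let $\alpha$ be the least positive integer such that the undirected edges can be covered by $\alpha$ forests. Every subgraph formed by undirected edges has a node of degree less than $2\alpha$. We repeatedly remove a node of minimum undirected degree and call it the \emph{partner} of the undirected edges removed with it. The other end of such an edge is its \emph{owner}. A directed edge $(i,j)$ has owner $i$ and no partner. This assignment takes time $\tO(m+n)$ and ensures that
\begin{equation}\label{eq:partner}
\text{each node is the partner of at most $2\alpha$ edges.}
\end{equation}
A node may own arbitrarily many edges.

\section{Mixed Graph Laplacians}\label{sec:main}
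In this section, we reduce \eqref{eq:intro} to a problem in the edge weights and give two exact algorithms for it. Both use one scaling procedure, and self-loops are included throughout.

\subsection{Problem Formulation}
Entries of $A$ outside the pattern do not affect the minimizer. We therefore assume that they are zero and that $A$ is given as the list of its entries in the pattern.

\begin{framed}
\begin{problem}\label{p1}
Given a mixed graph $G$ and $A\in\Q^{n\times n}$,
\[
\min_{L}\ \|A-L\|_\Fr^2\quad\text{subject to}\quad L\in\mathcal L(G).
\]
\end{problem}
\end{framed}

Put $a_i:=A_{ii}$. Put $c_e:=-A_{ij}$ for $e=(i,j)$ and $c_e:=-(A_{ij}+A_{ji})/2$ for $e=\{i,j\}$. For $w\in\R^E$, define
\[
r(w):=Bw-a,\qquad
y_i(w):=\begin{cases}\max\{r_i(w),0\}&(i\text{ is looped}),\\ r_i(w)&(\text{otherwise}).\end{cases}
\]
Once the weights $w\ge0$ are fixed, $L_{ii}$ must equal $(Bw)_i$ at a node without a loop, and its best value at a looped node is $\max\{(Bw)_i,a_i\}$. In both cases $L_{ii}=a_i+y_i(w)$. Denote the resulting Laplacian by $L(w)$. Up to an additive constant, $\frac12\|A-L(w)\|_\Fr^2$ is the objective function of the next problem.

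\begin{framed}
\begin{problem}\label{p2}
\[
\min_{w\in\R^E}\ f(w):=\frac12\sum_{e\in E}\mu_e(w_e-c_e)^2+\frac12\|y(w)\|^2
\quad\text{subject to}\quad w\ge0 .
\]
\end{problem}
\end{framed}

The function $f$ is strongly convex and differentiable, with
\[
\nabla_ef(w)=\mu_e(w_e-c_e)+\sum_{i\in\partial e}y_i(w).
\]
Its unique minimizer $w^*$ is characterized by the Karush--Kuhn--Tucker (KKT) conditions
\begin{equation}\label{eq:kkt}
w_e\ge0,\qquad \nabla_ef(w)\ge0,\qquad w_e\nabla_ef(w)=0\qquad(e\in E),
\end{equation}
and the solution of Problem~\ref{p1} is $L^*=L(w^*)$.

\begin{lemma}\label{lem:size}
The matrix $L^*$ is rational. If the entries of $A$ are integers of absolute value at most $2^\ell$, then every entry of $L^*$ has size $O(\ell+n\log n)$.
\end{lemma}
\begin{proof}
Let $y^*:=y(w^*)$. A subscript $+$ denotes restriction to the edges with $w_e^*>0$ and to the nodes with $y_i^*=r_i(w^*)$. All other entries of $w^*$ and $y^*$ are zero. With $\Lambda:=\operatorname{diag}(\mu_+)$, we have $w_+^*=c_+-\Lambda^{-1}B_+^\top y_+^*$ by \eqref{eq:kkt}, and $y_+^*=B_+w_+^*-a_+$. Thus
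\[
Hy_+^*=2(B_+c_+-a_+),\qquad H:=2\mathrm I+2B_+\Lambda^{-1}B_+^\top .
\]
Since $H$ is integral and positive definite, $L^*$ is rational. The diagonal entries of $H$ are at most $2n$, so $\det H\le(2n)^n$. If $A$ is integral, Cramer's rule shows that $2(\det H)L^*$ is integral. Finally, $\|L^*\|_\Fr\le\|A\|_\Fr\le n2^\ell$, because $L^*$ is the projection of $A$ onto a closed convex cone.
\end{proof}

We define $N$ as the sum, and $h$ as the maximum, of all the sizes $\sz{A_{ij}}$ and $\sz{L^*_{ij}}$ with $(i,j)$ in the pattern. In particular, $N\ge m+n$. Neither number is given to the algorithms.

We will also compute corrections to approximate solutions, which requires a slightly more general problem.

\begin{framed}
\begin{problem}\label{p3}
Given $q_e\in\Q$ and $u_e\in\Q_{\ge0}\cup\{\infty\}$ for $e\in E$, and $s_i,t_i\in\Q\cup\{-\infty\}$, not both infinite, for $i\in V$,
\[
\min_{z\in\R^E}\ F(z):=\sum_{e\in E}\Bigl(\frac{\mu_e}2z_e^2+q_ez_e\Bigr)
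+\sum_{i\in V}\int_0^{(Bz)_i}\max\{x+s_i,t_i\}\,dx
\]
subject to $z\ge-u$.
\end{problem}
\end{framed}

Problem~\ref{p2} is, up to a constant, the case $q_e=-\mu_ec_e$, $u_e=0$, $s_i=-a_i$, with $t_i=0$ at looped nodes and $t_i=-\infty$ elsewhere. The integrands are nondecreasing and $1$-Lipschitz. Hence, for all $z,d\in\R^E$,
\begin{equation}\label{eq:curv}
\frac12\|d\|^2\le F(z+d)-F(z)-\nabla F(z)^\top d\le\|d\|^2+\frac12\|Bd\|^2 .
\end{equation}
A column of $B$ contains at most two ones, so
\begin{equation}\label{eq:coord}
F(z+x\bm1_e)\le F(z)+x\nabla_eF(z)+2x^2\qquad(x\in\R).
\end{equation}
Neither \eqref{eq:coord} nor the lower bound in \eqref{eq:curv} depends on the degrees.

\subsection{Scaling Procedure}\label{sec:scale}
In this section, we approximate the minimizer $z^*$ of Problem~\ref{p3} one bit at a time. The cost of a bit is governed by the sparsity of $z^*$ and of the data. The support of $z^*$ need not be known.

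For an integer $j$, called a \emph{level}, let $F_j(Z):=4^jF(2^{-j}Z)$. This is the objective function of Problem~\ref{p3} with all data multiplied by $2^j$, so it also satisfies \eqref{eq:curv} and \eqref{eq:coord}. We call $Z$ \emph{feasible} if $Z\ge-2^ju$. The feasible minimizer of $F_j$ is $v^j:=2^jz^*$. For the analysis, define
\begin{align*}
k_j&:=1+\sum_{e\in E}\min\{1,|v_e^j|\},\\
X_j(Z)&:=F_j(Z)-F_j(v^j)+18\bigl(\|Z\|_1-\|v^j\|_1\bigr).
\end{align*}
Note that $k_j\le k_{j+1}\le m+1$. We use only levels at which every finite $2^ju_e$ is an integer.

For a feasible integer vector $Z$, the integers
\[
\eta_i:=\max\bigl\{(BZ)_i+[2^js_i],\,[2^jt_i]\bigr\},\qquad
g_e:=\mu_eZ_e+[2^jq_e]+\sum_{i\in\partial e}\eta_i
\]
satisfy $|g_e-\nabla_eF_j(Z)|\le3$. A \emph{move} $(e,\sigma)$, with $\sigma=\pm1$, replaces $Z_e$ by $Z_e+\sigma$. It changes $\|Z\|_1$ by $\chi:=|Z_e+\sigma|-|Z_e|\in\{-1,1\}$. We call the move \emph{admissible} if it preserves feasibility and
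\[
\sigma g_e+18\chi\le-6 .
\]
Consequently, a move that preserves feasibility but is not admissible satisfies
\begin{equation}\label{eq:stable}
\sigma\nabla_eF_j(Z)+18\chi>-9 .
\end{equation}

\begin{lemma}\label{lem:pot}
Let $Z$ be a feasible integer vector at level $j$.
\begin{enumerate}
\item[(i)] An admissible move decreases $X_j(Z)$ by at least $1$.
\item[(ii)] $X_j(Z)\ge\frac14\|Z-v^j\|^2-324k_j$.
\item[(iii)] If no move is admissible, then $X_{j+1}(2Z)\le2592k_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $v:=v^j$, $d:=v-Z$, and $\gamma:=\nabla F_j(Z)$.

(i) By \eqref{eq:coord}, the change is at most $\sigma\gamma_e+2+18\chi\le-6+3+2$.

(ii) The optimality of $v$ and \eqref{eq:curv} give $F_j(Z)-F_j(v)\ge\frac12\|d\|^2$. The quantity $\frac14d_e^2+18(|Z_e|-|v_e|)$ is at least $\frac14d_e^2-18|d_e|\ge-324$, and it is also at least $-18|v_e|$. Hence it is at least $-324\min\{1,|v_e|\}$. Summation over $e$ proves the claim.

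(iii) We have
\begin{equation}\label{eq:double}
X_{j+1}(2Z)=4\bigl(F_j(Z)-F_j(v)\bigr)+36\bigl(\|Z\|_1-\|v\|_1\bigr).
\end{equation}
By \eqref{eq:curv}, this is at most $\sum_eT_e$, where $T_e:=-4\gamma_ed_e-2d_e^2+36|d_e|$. If $d_e=0$, then $T_e=0$. Otherwise, let $\sigma$ be the sign of $d_e$. The move $(e,\sigma)$ preserves feasibility, since $v$ is feasible and the finite bounds are integers. Thus \eqref{eq:stable} yields
\[
T_e\le72(1+\chi)|d_e|-2d_e^2 .
\]
If $\chi=-1$, then $T_e\le0$. If $\chi=1$, the move leads away from $0$ and toward $v_e$, so $|d_e|\le|v_e|$. In that case
\[
T_e\le144|d_e|-2d_e^2\le\min\{2592,\,144|v_e|\}\le2592\min\{1,|v_e|\}.\qedhere
\]
\end{proof}

\begin{framed}
\noindent\textbf{Procedure} $\textsc{Scale}(j_0,j_1)$ (for Problem~\ref{p3})
\begin{description}
\item[Step 1.] Set $Z\leftarrow0$ and $j\leftarrow j_0$.
\item[Step 2.] While there is an admissible move at level $j$, perform one.
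\item[Step 3.] If $j=j_1$, return $z:=2^{-j_1}Z$. Otherwise set $Z\leftarrow2Z$ and $j\leftarrow j+1$, and go to Step~2.
\end{description}
\end{framed}

We call the procedure with $j_1\ge\max\{j_0,1\}$, under the following \emph{starting condition}:
\begin{equation}\label{eq:start}
2^{j_0}u_e\in\mathbb Z\cup\{\infty\}\quad(e\in E),\qquad
4^{j_0}\bigl(F(0)-F(z^*)\bigr)\le2592k_{j_0}.
\end{equation}

\begin{lemma}\label{lem:moves}
Under \eqref{eq:start}, level $j$ has at most $2916k_j$ moves. Throughout this level, $\|Z-v^j\|\le108\sqrt{k_j}$, and $Z$ has $O(k_j)$ nonzero entries.
\end{lemma}
\begin{proof}
Every level $j$ starts with $X_j\le2592k_j$, by \eqref{eq:start} and Lemma~\ref{lem:pot}(iii). Parts (i) and (ii) give the first two bounds, since $2592+324=2916=108^2/4$. If $Z_e\ne0$, then $|v_e^j|\ge\frac12$ or $|Z_e-v_e^j|\ge\frac12$. Each of these holds for only $O(k_j)$ edges.
\end{proof}

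The integers $Z_e$ and $\eta_i$ can become long, and one move can change $g_e$ on many edges. We next show that the procedure can nevertheless be run quickly. Let $\mathcal D_E$ be the list of the finite nonzero numbers among the $q_e,u_e$, and let $\mathcal D_V$ be the corresponding list for the $s_i,t_i$. Put
\[
W:=\sum_{x\in\mathcal D_E}(\sz{x}+j_1)+\alpha\sum_{x\in\mathcal D_V}(\sz{x}+j_1).
\]

\begin{theorem}\label{thm:scale}
Under \eqref{eq:start}, $\textsc{Scale}(j_0,j_1)$ returns a vector $z$ with $O(k_{j_1})$ nonzero entries and $\|z-z^*\|\le108\sqrt{m+1}\,2^{-j_1}$. It can be implemented deterministically in time
\[
\tO\Bigl(m+n+W+\alpha\sum_{j=j_0}^{j_1}k_j\Bigr).
\]
\end{theorem}
\begin{proof}
The properties of $z$ follow from Lemma~\ref{lem:moves}. We describe the implementation in five parts.

\emph{(a) Digits.} For each $x$ in the two lists, compute $[2^{j_1}x]$. Its binary digits give all the differences $[2^{j+1}x]-2[2^jx]\in\{-1,0,1\}$ with $j<j_1$. Call $x$ \emph{visible} at level $j$ if $[2^jx]\ne0$, and sort the data by the first level at which they are visible. The number $x$ is visible at no more than $\sz{x}+j_1$ of the levels. Every finite nonzero $u_e$ is visible from the start, by \eqref{eq:start}.

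\emph{(b) Counters.} The \emph{counters} are the integers
\[
Z_e,\qquad Z_e+2^ju_e,\qquad g_e,\qquad\eta_i,\qquad
\theta_i:=(BZ)_i+[2^js_i]-[2^jt_i],
\]
where the second and the last are omitted if they involve an infinite number. A move changes a counter by at most $4$. Passing to the next level replaces its value $x$ by $2x+\iota$ with $|\iota|\le3$. Let $M_0:=2916(m+1)$, which bounds the number of moves in a level, and let $M:=8M_0+3$. Write $\operatorname{clip}(x)$ for the point of $[-M,M]$ nearest to $x$. The values $x^\circ,x'$ of a counter at the beginnings of two consecutive levels satisfy $|x'-2x^\circ|\le M$. Therefore,
\begin{equation}\label{eq:clip}
\operatorname{clip}(x')=\operatorname{clip}\bigl(2\operatorname{clip}(x^\circ)+(x'-2x^\circ)\bigr).
\end{equation}

In place of the current value $x$, we store $\operatorname{clip}(x^\circ)+(x-x^\circ)$, which has $O(\log(m+1))$ bits. Either the stored value equals $x$, or both have the same sign and absolute value greater than $4M_0$. The stored values thus decide admissibility, which involves only comparisons with constants in $[-24,24]$.

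Together with the digits, the stored values also determine the change of every counter under a move and every increment $\iota$. The only nonlinear case is $\eta_i=[2^jt_i]+\max\{\theta_i,0\}$. There it suffices to know $\theta_i$ exactly when it is small and to know its sign otherwise. By \eqref{eq:clip}, a stored value is carried to the next level by doubling it, adding $\iota$, and clipping.

\emph{(c) Idle nodes and edges.} Call a node $i$ \emph{busy} if $s_i$ or $t_i$ is visible, or if $i\in\partial e$ for an edge with $Z_e\ne0$. Call an edge $e$ \emph{busy} if $q_e$ or $u_e$ is visible, if $Z_e\ne0$, or if its partner is busy. Anything that becomes busy is treated as busy until the end of the level. All other nodes and edges are \emph{idle}. The counters of an idle node are zero. An idle edge $e$ with owner $i$ satisfies
\begin{equation}\label{eq:idle}
Z_e=0,\qquad u_e\in\{0,\infty\},\qquad g_e=\eta_i .
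\end{equation}
Hence we keep counters only for busy nodes and edges, and initialize the others from these relations just before they become busy.

Let $\nu_j$ be the number of visible members of $\mathcal D_E$ plus $\alpha$ times the number of visible members of $\mathcal D_V$. By (a), $\sum_j\nu_j\le W$. By Lemma~\ref{lem:moves} and \eqref{eq:partner}, only $O(\alpha k_j+\nu_j)$ nodes and edges are busy during level $j$. Between levels we update these, add those made busy by newly visible data, and release those that are no longer busy. The total cost is within the stated bound.

\emph{(d) Finding an admissible move.} Let $\delta_i$ be the change of $\eta_i$ since the beginning of the level. For a busy edge $e$ with owner $i$, we represent the stored value of $g_e$ as $\beta_e+\delta_i$. Thus $\beta_e$ is unaffected by changes of $\eta_i$. For each sign $\sigma$, node $i$ keeps a heap of its busy owned edges for which $(e,\sigma)$ preserves feasibility, ordered by $\sigma\beta_e+18\chi$. Such a move is admissible exactly when this number is at most $-6-\sigma\delta_i$. Node $i$ also keeps its idle owned edges in two linked lists, according to whether $u_e=0$ or $u_e=\infty$. By \eqref{eq:idle}, testing the minimum of each heap and one member of each list decides whether $i$ owns an edge with an admissible move. We maintain the set of nodes that do.

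At the beginning of a level we rebuild the heaps and test the nodes that are busy or own a busy edge. An edge owned by any other node has $Z_e=g_e=0$ and no admissible move. A move on $e$ changes $\delta_i$ only for $i\in\partial e$. It affects the heap entries and list membership only of $e$ and of the at most $4\alpha$ edges whose partner lies in $\partial e$. So each move requires $O(\alpha)$ heap operations and node tests. By Lemma~\ref{lem:moves}, the total cost is within the stated bound.

\emph{(e) First and last level.} At level $j_0$, the counter $g_e$ of a busy edge is the sum of $[2^{j_0}q_e]$, the value $\eta$ at its partner if there is one, and the value $\eta$ at its owner. By \eqref{eq:partner}, the first two terms have total length $O(m+W)$ over all edges. If the third has at least three more digits than each of the first two and than $M$, its sign determines $\operatorname{clip}(g_e)$ and we do not read it. Otherwise we can afford the addition. The other counters are initialized directly.

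To produce the output, we record the net change of $Z_e$ in every level that ends with $Z_e\ne0$. We erase the record of $e$ whenever a level ends with $Z_e=0$. This leaves $O(\sum_jk_j)$ numbers of $O(\log(m+1))$ bits. Each final $Z_e$ is their sum with weights $2^{j_1-j}$ over consecutive levels ending at $j_1$, and is obtained by carry propagation.
\end{proof}

To apply the procedure to Problem~\ref{p2}, let $\ell_0$ be the largest size of an entry of $A$ plus $\lceil\log_2n\rceil$. Then
\begin{equation}\label{eq:initial}
f(0)-f(w^*)\le\tfrac12\|A-L(0)\|_\Fr^2\le\tfrac12\|A\|_\Fr^2\le\tfrac12\,4^{\ell_0},
\end{equation}
so \eqref{eq:start} holds with $j_0=-\ell_0$. We also fix $b_0:=\lceil\log_2(108(m+1))\rceil$.

\subsection{Proposed Algorithm 1}
In this section, we show that the precision of an approximation to $w^*$ can be doubled in time $\tO(\alpha N)$, however high it already is. At most $N/b$ entries of $w^*$ are not $b$-short. If we replace every approximate entry by a nearby $b$-short number whenever possible, the remaining error therefore has at most $N/b$ nonzero entries. Some replacements may be wrong, because a long fraction can be extremely close to a short one, and we cannot tell which. This is why Theorem~\ref{thm:scale} must work with an unknown support.

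Fix an integer $b\ge b_0$, and write \emph{short} for $b$-short. Assume that we have $w\in\Q^E$ with
\begin{equation}\label{eq:inv}
\|w-w^*\|_\infty\le2^{-5b},\qquad\sum_e\sz{w_e}=\tO(N),\qquad b=O(N).
\end{equation}

\subsubsection{Rounding}
If a short number lies within $2^{-5b}$ of $w_e$, let $\hat w_e$ be that number. Let $U$ be the set of the remaining edges, and put $\hat w_e:=2^{-5b}[2^{5b}w_e]$ for $e\in U$. We next round the entries in $U$ to a coarser grid, using the usual greedy choice of signs so that errors do not accumulate at a node. Start with $\rho:=0\in\R^E$ and process the edges $e\in U$ in turn. Round $\hat w_e$ to a multiple of $2^{-4b}$, downward if currently $\sum_{i\in\partial e}(B\rho)_i\ge0$ and upward otherwise, and let $\rho_e$ be the rounded value minus $\hat w_e$. Finally, put
\[
\bar w:=\hat w+\rho,\qquad z^*:=w^*-\bar w .
\]

\begin{lemma}\label{lem:round}
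The vector $\bar w$ is nonnegative, has total size $O(N)$, and is computed in time $\tO(N)$. Moreover, the following hold.
\begin{enumerate}
\item[(i)] If $w_e^*$ is short, then $e\notin U$ and $z_e^*=0$. In particular, $U$ and the support of $z^*$ each have at most $N/b$ elements.
\item[(ii)] The vector $v:=2^{4b}z^*$ satisfies $\|v\|_\infty\le2$ and $\frac12\|Bv\|^2\le2\|v\|^2+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:inv} and the uniqueness in Lemma~\ref{lem:snap}. We have $\|\hat w-w^*\|_\infty\le2^{1-5b}$. A negative short number is less than $-2^{-b}$, so $\hat w_e\ge0$ for $e\notin U$. For $e\in U$ we have $w_e>0$, since $w_e\ge-2^{-5b}$ and zero is short. Thus $\bar w\ge0$. If $w_e^*$ is not short, then $\sz{\bar w_e}=O(b+\sz{w_e^*})=O(\sz{w_e^*})$, which gives the size bound. The entries of $\rho$ and $B\rho$ have size $O(b)$. The time bound now follows from Lemma~\ref{lem:snap} and $|U|\le N/b$.

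Since $\|\rho\|_\infty\le2^{-4b}$, we have $\|v\|_\infty\le1+2^{1-b}\le2$. Processing $e$ increases $\|B\rho\|^2$ by
\[
2\rho_e\sum_{i\in\partial e}(B\rho)_i+\mu_e\rho_e^2\le2\rho_e^2,
\]
where the sum is evaluated before the update. Hence $\|B\rho\|\le\sqrt2\|\rho\|$ at the end. Write $v=\xi-2^{4b}\rho$, where $\xi:=2^{4b}(w^*-\hat w)$ satisfies $\|\xi\|_1\le m2^{1-b}\le\frac12$. Then
\[
\|Bv\|\le\sqrt2\|\xi\|_1+\sqrt2\|\xi-v\|\le\sqrt2(\|v\|+1),
\]
and (ii) follows.
\end{proof}

\subsubsection{Optimality test}
Let $\bar r:=r(\bar w)$ and $\bar y:=y(\bar w)$. For an edge $e$ with partner $i'$, define
\[
\kappa_e:=\mu_e(\bar w_e-c_e)+\bar y_{i'},
\]
and omit the last term if $e$ has no partner. If $i$ is the owner of $e$, then $\nabla_ef(\bar w)=\kappa_e+\bar y_i$. Lemma~\ref{lem:round} and \eqref{eq:partner} give
\begin{equation}\label{eq:sizes}
\sum_i\sz{\bar r_i}=O(N),\qquad\sum_e\sz{\kappa_e}=O(\alpha N).
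\end{equation}

\begin{lemma}\label{lem:test}
In time $\tO(\alpha N)$ we can compute $\bar r,\bar y,\kappa$ and decide whether $\bar w=w^*$.
\end{lemma}
\begin{proof}
The three vectors are computed by Proposition~\ref{prop:arith}. To test \eqref{eq:kkt} on the edges owned by $i$, we compare the minimum of their $\kappa_e$ with $-\bar y_i$. For those with $\bar w_e>0$, we also check that $\kappa_e=-\bar y_i$. Both fractions are in lowest terms, so this check reads only $O(\sz{\kappa_e})$ bits. The bound follows from \eqref{eq:sizes}.
\end{proof}

\subsubsection{Correction problem}
We now construct an instance of Problem~\ref{p3} whose minimizer is $z^*$ and whose data are mostly zero or infinite. Let $\pi_i$ be the short number within $2^{-3b}$ of $\bar y_i$ if there is one, and let $\pi_i:=0$ otherwise. Call $e$ \emph{plain} if $\kappa_e$ is short and, when $e$ has a partner $i'$, the number $\bar r_{i'}$ is short as well. The \emph{correction problem} is defined as follows.
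\begin{itemize}
\item Delete every plain edge $e$ whose owner $i$ satisfies $\kappa_e+\pi_i\ne0$.
\item For each remaining edge, put $q_e:=\mu_e(\bar w_e-c_e)+\sum_{i\in\partial e}\pi_i$. Put $u_e:=\infty$ if $\bar w_e$ is short and positive, and $u_e:=\bar w_e$ otherwise.
\item Put $s_i:=\bar r_i-\pi_i$. Put $t_i:=-\pi_i$ if $i$ is looped, and $t_i:=-\infty$ otherwise. If $i$ is looped and $\bar r_i$ is short and nonzero, replace the smaller of $s_i,t_i$ by $-\infty$.
\end{itemize}

\begin{lemma}\label{lem:corr}
The vector $z^*$ vanishes on the deleted edges, and its restriction to the remaining edges solves the correction problem. This problem satisfies \eqref{eq:start} with $j_0=4b$.
\end{lemma}
\begin{proof}
Let $e$ be a deleted edge with owner $i$. The short number $-\kappa_e$ differs from $\pi_i$, so it is not within $2^{-3b}$ of $\bar y_i$. Thus $|\nabla_ef(\bar w)|>2^{-3b}$. On the other hand, Lemma~\ref{lem:round}(ii) gives
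\[
|\nabla_ef(\bar w)-\nabla_ef(w^*)|\le(2+2m)2^{1-4b}\le2^{-3b}.
\]
Hence $\nabla_ef(w^*)\ne0$. For any edge, \eqref{eq:kkt} and Lemma~\ref{lem:round}(i) show that
\begin{equation}\label{eq:zero}
\nabla_ef(w^*)\ne0\quad\Longrightarrow\quad w_e^*=\bar w_e=z_e^*=0 .
\end{equation}
This proves the first claim.

If $\bar r_i$ is short and nonzero, then $|\bar r_i|>2^{-b}>m2^{1-4b}\ge|(Bz^*)_i|$. So $r_i(w^*)=\bar r_i+(Bz^*)_i$ has the sign of $\bar r_i$, and a branch that was replaced by $-\infty$ does not attain the maximum at $z^*$. Therefore, at every node,
\[
\max\{(Bz^*)_i+s_i,t_i\}=y_i(w^*)-\pi_i .
\]
It follows that $\nabla_eF(z^*)=\nabla_ef(w^*)\ge0$ on all remaining edges. We also have $z^*\ge-\bar w\ge-u$. If $\nabla_eF(z^*)>0$, then $z_e^*=u_e=0$ by \eqref{eq:zero}. These are the KKT conditions of the correction problem.

A finite nonzero $u_e$ occurs only for $e\in U$, so it is a multiple of $2^{-4b}$. By \eqref{eq:zero}, $\nabla F(z^*)^\top z^*=0$. Thus \eqref{eq:curv} and Lemma~\ref{lem:round}(ii) give
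\[
4^{4b}\bigl(F(0)-F(z^*)\bigr)\le\|v\|^2+\tfrac12\|Bv\|^2\le3\|v\|^2+2\le12k_{4b},
\]
where the last step uses $v_e^2\le4\min\{1,|v_e|\}$.
\end{proof}

\begin{lemma}\label{lem:stage}
The correction problem can be constructed, and $\textsc{Scale}(4b,11b)$ can be run on it, in time $\tO(\alpha N)$. If its output $z$ is extended by zeros to the deleted edges, then $\bar w+z$ has total size $O(N)$ and $\|\bar w+z-w^*\|\le2^{-10b}$.
\end{lemma}
\begin{proof}
If $\bar r_i$ is short, then $\pi_i=\bar y_i$, and the construction gives $s_i,t_i\in\{0,-\infty\}$. By \eqref{eq:sizes}, there are $O(N/b)$ other nodes, and their finite data have total size $O(N)$.

If $e$ is a remaining plain edge with owner $i$, then $\pi$ and $\bar y$ agree at its partner, if it has one. Hence $q_e=\kappa_e+\pi_i=0$. By \eqref{eq:sizes} and \eqref{eq:partner}, only $O(\alpha N/b)$ edges are not plain, and each of them has $\sz{q_e}=O(\sz{\bar w_e}+\sz{c_e}+b)$. There are at most $N/b$ finite nonzero bounds $u_e$, of total size $O(N)$. With $j_1=11b$, we conclude that $W=O(\alpha N)$.

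The same estimates and Lemma~\ref{lem:snap} bound the construction time, since a plain edge needs only an equality test that reads $O(\sz{\kappa_e})$ bits. By Lemma~\ref{lem:round}(i), $k_j\le1+N/b$ at every level. Therefore
\[
\sum_{j=4b}^{11b}k_j=O(b+N)=O(N).
\]
Theorem~\ref{thm:scale} and Lemma~\ref{lem:corr} now give the running time and the error bound $108\sqrt{m+1}\,2^{-11b}\le2^{-10b}$. Finally, $z$ has $O(1+N/b)$ nonzero entries, each of size $O(b)$.
\end{proof}

\begin{framed}
\noindent\textbf{Algorithm 1} (Sparse correction, for Problem~\ref{p1})
\begin{description}
\item[Step 1.] Let $w$ be the output of $\textsc{Scale}(-\ell_0,6b_0)$ on Problem~\ref{p2}. Set $b\leftarrow b_0$.
\item[Step 2.] Compute $\bar w$ from $w$. If $\bar w$ satisfies \eqref{eq:kkt}, return $L(\bar w)$.
\item[Step 3.] Let $z$ be the output of $\textsc{Scale}(4b,11b)$ on the correction problem.
\item[Step 4.] Set $w\leftarrow\bar w+z$ and $b\leftarrow2b$, and go to Step~2.
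\end{description}
\end{framed}

\begin{theorem}\label{thm:det}
For every mixed graph and every rational matrix $A$, Algorithm~1 returns the exact solution of Problem~\ref{p1} in $\tO(\alpha N)$ bit operations.
\end{theorem}
\begin{proof}
In Step~1 we have $j_1=O(\log N)$, so $W=\tO(\alpha N)$. Since $w_e^*<2^{\sz{w_e^*}}$,
\[
\sum_{j\le j_1}\min\{1,2^jw_e^*\}\le j_1+\sz{w_e^*}+2 .
\]
There are $O(N)$ levels, and hence $\sum_jk_j=\tO(N)$. By \eqref{eq:initial} and Theorem~\ref{thm:scale}, Step~1 takes time $\tO(\alpha N)$ and gives $\|w-w^*\|\le2^{-5b_0}$. Each $w_e$ has size $O(b_0+\sz{w_e^*})$. Thus \eqref{eq:inv} holds for $b=b_0$.

By Lemma~\ref{lem:stage}, the first two conditions in \eqref{eq:inv} are preserved when $b$ is doubled. As soon as $b\ge h$, Lemma~\ref{lem:round}(i) gives $\bar w=w^*$, and the algorithm stops. So $b\le\max\{b_0,2h\}=O(N)$ throughout, and there are $O(\log N)$ iterations. Each takes time $\tO(\alpha N)$ by Lemmas~\ref{lem:round}, \ref{lem:test}, and~\ref{lem:stage}. The output is correct because it satisfies \eqref{eq:kkt}.
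\end{proof}

\subsection{Proposed Algorithm 2}
In this section, we remove the dependence on $\alpha$ by choosing edges at random and refining all entries to the same precision. A \emph{visit} chooses $e\in E$ uniformly at random and performs admissible moves on $e$ until none is left. Put $\bar m:=m+1$.

\begin{lemma}\label{lem:visit}
If $Z$ is a feasible integer vector with $X_j(Z)>200\bar m$, then a visit decreases $X_j$ by at least $9$ in expectation.
\end{lemma}
\begin{proof}
Let $Z^{(e)}$ be the result of visiting $e$. Along coordinate $e$, the function $X_j$ is $1$-strongly convex. By \eqref{eq:stable}, its one-sided derivatives at $Z^{(e)}$ in the feasible directions exceed $-9$. Since $-9x+x^2/2\ge-41$, the value $X_j(Z^{(e)})$ exceeds the minimum over the feasible part of this line by at most $41$.

Write $v:=v^j$, $d:=v-Z$, and $\gamma:=\nabla F_j(Z)$. The point $Z+\frac14d_e\bm1_e$ is feasible and lies on this line. By \eqref{eq:coord} and the convexity of the absolute value,
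\[
X_j(Z^{(e)})-X_j(Z)\le41+\frac14\Bigl(\gamma_ed_e+\frac12d_e^2+18(|v_e|-|Z_e|)\Bigr).
\]
By \eqref{eq:curv}, the expressions in the large parentheses sum to at most $-X_j(Z)$. The expected change is therefore at most $41-X_j(Z)/(4m)\le-9$.
\end{proof}

\begin{framed}
\noindent\textbf{Algorithm 2} (Random visits, for Problem~\ref{p1})

\smallskip\noindent
For $b=b_0,2b_0,4b_0,\dots$, perform the following round.
\begin{description}
\item[Step 1.] Run $\textsc{Scale}(-\ell_0,6b)$ on Problem~\ref{p2}, with its Step~2 replaced by $648\bar m\lceil\log_2(4J)\rceil$ visits, where $J:=\ell_0+6b+1$. Abandon the round if a level would have more than $2916\bar m$ moves. Let $w$ be the output.
\item[Step 2.] For every $e$, find the $b$-short number $\bar w_e$ within $2^{-5b}$ of $w_e$. Abandon the round if one of them does not exist, or if some $a_i+y_i(\bar w)$ is not $b$-short.
\item[Step 3.] If $\bar w$ satisfies \eqref{eq:kkt}, return $L(\bar w)$.
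\end{description}
\end{framed}

\begin{theorem}\label{thm:rand}
For every mixed graph and every rational matrix $A$, Algorithm~2 returns the exact solution of Problem~\ref{p1} in $\tO((m+n)h)$ expected bit operations. If the entries of $A$ are integers of absolute value at most $2^\ell$, this is $\tO((m+n)(n+\ell))$.
\end{theorem}
\begin{proof}
Any output is correct by Step~3. We first show that a round with $b\ge h$ succeeds with probability at least $3/4$.

Suppose that level $j$ starts with $X_j\le2592\bar m$. By \eqref{eq:initial}, the first level does. By Lemma~\ref{lem:pot}, $X_j$ never increases and its total decrease is at most $2916\bar m$, so the round is not abandoned in this level. Consider a block of $648\bar m$ visits. Let $P$ be the probability, conditional on everything before the block, that $X_j>200\bar m$ at its end. Then $X_j>200\bar m$ holds before each visit of the block with probability at least $P$. Lemma~\ref{lem:visit} gives $9\cdot648\bar mP\le2916\bar m$, that is, $P\le1/2$. Hence the level ends with $X_j\le200\bar m$, except with probability at most $1/(4J)$.

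In that event, Lemma~\ref{lem:pot}(ii) gives $\|Z-v^j\|\le46\sqrt{\bar m}$. By \eqref{eq:double},
\[
X_{j+1}(2Z)=4X_j(Z)-36\bigl(\|Z\|_1-\|v^j\|_1\bigr)\le(800+36\cdot46)\bar m\le2592\bar m,
\]
so the argument applies to the next level. A union bound over the $J$ levels shows that, with probability at least $3/4$,
\[
\|w-w^*\|\le46\sqrt{\bar m}\,2^{-6b}\le2^{-5b}.
\]
If also $b\ge h$, then $\bar w=w^*$, and the round succeeds.

To implement Step~1, we use parts (a), (b), and (e) of the proof of Theorem~\ref{thm:scale}, with counters for all nodes and edges and without heaps. Part (b) applies because the limit of $M_0$ moves per level is enforced. When $g_e$ is needed, we obtain its stored value by adding the changes of $\mu_eZ_e$ and of at most two $\eta_i$ to its clipped value at the beginning of the level. Every visit and move thus needs $O(1)$ operations on numbers of $O(\log\bar m)$ bits. Since $J=O(b+h+\log n)$, Step~1 takes time $\tO((m+n)(b+h))$. So does Step~2, by Proposition~\ref{prop:arith} and Lemma~\ref{lem:snap}. If Step~3 is reached, all $\bar w_e$ and $y_i(\bar w)$ have size $O(b+h)$, and the same bound holds.

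The rounds up to the first one with $b\ge h$ take total time $\tO((m+n)h)$. The $t$-th round after it is reached with probability at most $4^{-t}$ and takes time $2^tt^{O(1)}\tO((m+n)h)$. Summation over $t$ proves the first bound. The second follows from Lemma~\ref{lem:size}.
\end{proof}

\begin{remark}\label{rem:approx}
If an approximation suffices, ordinary randomized coordinate descent \cite{LL,RT} applies to Problem~\ref{p2} with a rate independent of the degrees. Start at $w=0$, and repeatedly replace a random $w_e$ by $\max\{0,w_e-\frac14\nabla_ef(w)\}$ while maintaining $r(w)$. A step takes $O(1)$ arithmetic operations and minimizes the right side of \eqref{eq:coord} subject to feasibility. Comparing it with the step $\frac14(w_e^*-w_e)$, as in Lemma~\ref{lem:visit}, shows that it multiplies $f(w)-f(w^*)$ by at most $1-1/(4m)$ in expectation. Since $L^*$ is a projection onto a convex set, $\|L(w)-L^*\|_\Fr^2\le2(f(w)-f(w^*))$. By \eqref{eq:initial}, after $\lceil8m\ln(1/\varepsilon)\rceil$ steps we have $\mathbb E\|L(w)-L^*\|_\Fr^2\le\varepsilon^2\|A\|_\Fr^2$.
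\end{remark}

\subsection{Comparison}
Table~\ref{tab} lists the bounds for $n=O(m)$. The first three rows charge one unit for an arithmetic operation on numbers of any length, whereas the last two count bits.

\begin{table}[ht]
\centering
\caption{Algorithms for the nearest graph Laplacian.}\label{tab}
\smallskip
\begin{tabular}{lllll}
\toprule
Algorithm & Graphs & Complexity & Operations & Exact\\
\midrule
Sato and Suzuki \cite{SS} & directed & $O(\sum_id_i\log d_i)$ & arithmetic & Yes\\
Quadratic flow \cite{Vegh} & mixed & $O(m^4\log m)$ & arithmetic & Yes\\
Remark~\ref{rem:approx} & mixed & $O(m\log(1/\varepsilon))$ & arithmetic & No\\
Algorithm 1 & mixed & $\tO(\alpha N)$ & bit & Yes\\
Algorithm 2 & mixed & $\tO(mh)$ expected & bit & Yes\\
\bottomrule
\end{tabular}
\end{table}

For directed graphs with $\ell$-bit integer data, we have $\alpha=1$ and $N=O((m+n)(\ell+\log n))$. Theorem~\ref{thm:det} then recovers the nearly linear running time of \cite{SS} up to logarithmic factors, and it extends that guarantee to undirected edges. For purely directed graphs the method of \cite{SS} remains simpler. Unlike the algorithms in \cite{SS,Vegh}, ours are not strongly polynomial.

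Algorithm~1 can be polynomially faster than any method that writes down all entries to the precision of the longest one. Take the tree in Appendix~\ref{app:worst} with $\Delta=1$, $\ell=0$, and $3p$ nodes. Attach a path of $p^2$ nodes, on which $A$ is the Laplacian of that path with unit weights, by one edge $e$ with $c_e=-1$. Since $|y_i(w^*)|\le1$ on the tree, \eqref{eq:kkt} shows that this edge receives weight zero and that the solutions on the two parts are unchanged. The resulting tree has $N=\tO(n)$, whereas $mh=\Omega(n^{3/2})$.

\section{Concluding Remarks}\label{sec:end}
We have answered the question of Sato and Suzuki on undirected graphs, with and without self-loops, in the bit model. On graphs of bounded arboricity, the nearest Laplacian can be found in time nearly linear in the length of the input and the output. On general connected graphs with integer data, its worst-case expected bit complexity is $m(n+\ell)$ up to logarithmic factors. The results are theoretical: we have not optimized the constants or run numerical experiments.

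Two questions remain. We do not know whether time $\tO(N)$ is possible on every instance of large arboricity; Theorem~\ref{thm:rand} gives it when $h$ is within a polylogarithmic factor of the average size of an entry. We also do not know whether the bound of Theorem~\ref{thm:rand} can be attained deterministically.

\appendix
\section{Worst-Case Instance}\label{app:worst}
We change one diagonal entry of an integer Laplacian. The effect decays exponentially along a path and then reaches a constant fraction of the edges, whose weights become very close to an integer without being equal to it.

\begin{proposition}\label{prop:lower}
Let $p\ge2$, $1\le\Delta\le p$, and $\ell\ge0$ be integers. There are a connected undirected graph without self-loops, with $n=3p$ and $m=p\Delta+2p-1$, and an integer matrix $A$ with entries of absolute value at most $n2^\ell$, such that the entries of $L^*$ on the edges have total size at least $m(n+\ell)/9$. For $\Delta=1$ the graph is a tree.
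\end{proposition}
\begin{proof}
Take a path on the nodes $1,\dots,p$ and two further sets $R,S$ of $p$ nodes each. Join node $p$ to every node of $R$, and join $R$ to $S$ by a $\Delta$-regular bipartite graph. Let $L_0$ be the Laplacian with unit weights, and obtain $A$ from $2^\ell L_0$ by subtracting $1$ from the $(1,1)$ entry. Then $c_e=2^\ell$ for all $e$, and $Bc-a$ is the unit vector of node $1$.

We first construct $x\in\Q^V$ with
\begin{equation}\label{eq:harmonic}
x_i+\frac12\sum_{j:\{i,j\}\in E}(x_i-x_j)=\begin{cases}1&(i=1),\\0&(i\ne1).\end{cases}
\end{equation}
Let $x$ take a constant value $x_S>0$ on $S$ and a constant value $x_R$ on $R$. The equations for $i\ne1$ hold if we set successively
\begin{gather*}
x_R=(1+2/\Delta)x_S,\qquad x_p=3x_R+2x_S,\qquad x_{p-1}=3x_p+p(x_p-x_R),\\
x_{i-1}=3x_i+(x_i-x_{i+1})\qquad(i=p-1,\dots,2).
\end{gather*}
Each term of $x_R,x_p,x_{p-1},\dots,x_1$ is at least three times the preceding one. We choose $x_S>0$ so that $x_1+\frac12(x_1-x_2)=1$, which is the remaining equation. Then $0<x_i\le1$ for all $i$, and $0<x_S<x_R\le3^{-p}$.

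The graph is bipartite. Put $y_i:=x_i$ on the side containing node $1$ and $y_i:=-x_i$ on the other side, and let $w:=c-\frac12B^\top y$. Then $w_e\ge2^\ell-\frac12>0$. Equation \eqref{eq:harmonic} says that $Bw-a=y$, so $\nabla f(w)=2(w-c)+B^\top y=0$. Hence $w=w^*$.

Each of the $p\Delta$ edges between $R$ and $S$ satisfies
\[
0<|w_e^*-2^\ell|=\tfrac12(x_R-x_S)<3^{-p}.
\]
The denominator of $w_e^*$ therefore exceeds $3^p$, and its numerator exceeds $2^{\ell-1}3^p\ge2^\ell$. Thus $\sz{w_e^*}\ge p+\ell\ge(n+\ell)/3$. Since $p\Delta\ge m/3$, the claim follows.
\end{proof}

\end{document}
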